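# SHARP LARGE-ARRAY MINIMAX LIMITS FOR DETECTING AND ESTIMATING A RANK-ONE SIGNAL FROM SUB-GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An array of $M$ antennas observes $N$ i.i.d. samples with covariance $I$ or $I+\rho uu^H$. The channel direction $u$ and the law of the samples are unknown. The samples are $\sigma^2$-sub-Gaussian, with a larger fixed parameter allowed along $u$, and the antennas may be dependent. For fixed $\rho$ and $\sigma>1$, and $M,N$ growing proportionally, we prove that the minimax detection threshold is $N=\sigma^2M/\rho^2$. We also find the exact minimax accuracy of estimating $u$. In both problems, $N$ samples are worth exactly $N/\sigma^2$ Gaussian samples in the worst case. Both limits are attained in polynomial time by an unbiased estimate of a matrix power. The usual largest eigenvalue detector needs at least $(1+\sqrt{1-\sigma^{-2}})^2$ times as many samples. A corresponding sharp detection threshold holds under fourth-moment assumptions alone, and below 0 dB it remains sharp when signal and noise are required to be independent.

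***Index Terms***— Sensor array, cognitive radio, minimax detection, spiked covariance, sub-Gaussian random vectors, U-statistics

## 1. INTRODUCTION

A receiver that senses a weak transmitter can calibrate its noise covariance, but it rarely knows the noise distribution. Uncorrelated channels also need not be independent: an impulsive event raises the noise power at all antennas at once. How many samples guarantee detection in this situation, and which detector should be used?

For Gaussian data the answer is known. At signal-to-noise ratio (SNR) $\rho$, the largest eigenvalue $\hat\lambda_1$ of the sample covariance matrix (SCM) leaves the noise spectrum at $N=M/\rho^2$ [4]. No detector is reliable with fewer samples [8], and the accuracy of the leading eigenvector is explicit [5–7]. For noise with i.i.d. non-Gaussian entries, an entrywise transformation can lower the threshold [9, 10].

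Heimann, Leshem, Zehavi and Weiss [1] sought guarantees for sub-Gaussian (SG) signals and noise. They bounded both error probabilities of the $\hat\lambda_1$ detector, with exponential decay of the false-alarm bound when $N=\Omega(M^2)$. Covariance estimation bounds give the correct order $M/\rho^2$ at low SNR, with non-sharp constants, for SG vectors [2] and under fourth moments [11]. Webb and Lynch-Davies [3] recently found the sharp worst-case edge $\sqrt N+\sigma\sqrt M$ for the singular values of real isotropic SG noise. That result describes the SCM. It does not say what the best detector can do.

In this paper we optimize over all detectors and all channel estimators. The main contributions are:

- Finite-sample error bounds for a new detector, valid for large arrays under fourth moments only.
- The exact minimax detection threshold, at fixed SNR and with $M,N$ growing proportionally, for SG data and for data with bounded fourth moments.
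- The exact minimax accuracy of channel estimation for SG data in the same regime.

The hypotheses are specified by their covariances, as in [1, Eq. (6)]. Theorem 2(c) gives conditions under which the detection converse also holds for a signal independent of the noise.

Our statistic averages matrix products over distinct samples. Such averages were used to estimate spectral moments in [12, 13]. The bound in [13] assumes linear images of i.i.d. entries and loses a factor $k^{3k}$ at order $k$. Self-avoiding walks give sharp thresholds for random graphs [14, 15]. The closest work is that of Ding, Hopkins and Steurer [16], who used them for spiked Wigner matrices with independent heavy-tailed entries and left the optimal accuracy in their model open. We borrow their general scheme of a second-moment expansion followed by color coding. The new ingredients are tensor bounds that need no independence within a sample, and a rank-one factorization of the statistic that gives the exact accuracy. Our converses use the standard second-moment method, as in [9], and variants of the selector example of [2, 3].

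Section 2 defines the problem and the detector. Section 3 states and proves the bounds. Section 4 compares them with the $\hat\lambda_1$ detector, and Section 5 concludes.

## 2. PROBLEM FORMULATION

The array output is $x=hs+v\in\mathbb C^M$. The noise $v$ has identity covariance and is uncorrelated with the signal $s$, whose power is $\Gamma$. Put $\rho=\|h\|^2\Gamma$ and $u=h/\|h\|$. From i.i.d. samples $x_1,\dots,x_N$ with $R=\mathbb E\,xx^H$, the receiver tests

$$\mathcal H_0:\ R=I,\qquad \mathcal H_1:\ R=I+\rho uu^H. \tag{1}$$

The law of $x$ is only known to lie in one of the following classes.

The *SG class* $\mathcal G(\sigma^2,\nu)$ is defined by

$$\mathbb E\exp(2\Re\, a^Hx)\le \exp\left(\sigma^2\|a\|^2+\nu|a^Hu|^2\right)\quad\text{for all }a\in\mathbb C^M, \tag{2}$$

with the last term omitted under $\mathcal H_0$. It covers noise that is $\sigma^2$-SG in every direction, plus an independent SG signal. A standard complex Gaussian vector, always denoted by $g$, has $\sigma=1$.

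The *fourth-moment class* $\mathcal F(L,\kappa)$ is defined by

$$\mathbb E|a^Hx|^4\le L\|a\|^4,\qquad \mathbb E|x^HAx|^2\le\kappa\|A\|_F^2\quad\text{for all }a,A. \tag{3}$$

Necessarily $L\ge1$. Taking $A$ to be the identity or a rank-one projection shows that $\kappa\ge\max(M,\|R\|^2)$. Compound Gaussian noise $\sqrt\tau\,g$ has $\kappa=(M+1)\mathbb E\tau^2$. By Hölder's inequality, when $L$ is bounded, adding a random multiple of $u$ with bounded fourth moment keeps $L$ bounded and increases $\sqrt\kappa$ by $O(1)$.

The worst-case false-alarm and misdetection probabilities, $P_{FA}$ and $P_{MD}$, are suprema over all laws in the class that satisfy the respective hypothesis, and over all $u$.

Write $(N)_k=N(N-1)\cdots(N-k+1)$ and define

$$U_k=\frac1{(N)_k}\sum_{n_1,\dots,n_k\ \text{distinct}}(x_{n_1}x_{n_1}^H-I)\cdots(x_{n_k}x_{n_k}^H-I). \tag{4}$$

This matrix is Hermitian, and $\mathbb EU_k=(R-I)^k$. The proposed detector is

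$$\lambda_1(U_k)\underset{\mathcal H_0}{\overset{\mathcal H_1}{\gtrless}}\delta^k, \tag{5}$$

and the proposed channel estimate is a unit leading eigenvector of $U_k$.

In asymptotic statements, $\sigma>1$, $\rho>0$, $\nu\ge\sigma^2\rho$ and $L$ are fixed, and

$$M,N\to\infty,\qquad \frac{N\rho^2}{\sigma^2M}\to t\in(0,\infty). \tag{6}$$

When $t>1$ we use

$$\delta=\rho\,t^{-1/4},\qquad \frac{5\log M}{\log t}\le k\le\log^2M. \tag{7}$$

## 3. NEW PERFORMANCE BOUNDS

**Theorem 1** (Finite-sample error bounds). *Let the law of $x$ be in $\mathcal F(L,\kappa)$ and let $1\le k<N$. Put $\theta=LM^{-1/8}$ and $\gamma=\kappa/(N-k)$, and assume $k^5\theta\le1/16$. For every $\delta>0$, the detector (5) satisfies*

$$P_{FA}\le M^2\left(\gamma/\delta^2\right)^k. \tag{8}$$

*If also $\gamma\le\rho^2$ and $\delta<\rho$, then*

$$P_{MD}\le\frac{16k^4\theta}{\left(1-(\delta/\rho)^k\right)^2}. \tag{9}$$

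**Theorem 2** (Minimax detection threshold). *Assume (6), and let the class be $\mathcal G(\sigma^2,\nu)$ or $\mathcal F(L,\sigma^2M)$.*

*(a) If $t>1$, both worst-case error probabilities of the detector (5), (7) tend to zero.*

*(b) If $t<1$, every sequence of detectors with worst-case $P_{FA}\to0$ has worst-case $P_{MD}\to1$. For $\mathcal F$, this requires $L$ to exceed a constant $L_0(\sigma,\rho)$.*

*(c) Part (b) still holds if $\mathcal H_1$ is restricted to $x=hs+v$, with $s$ Gaussian and independent of $v$, and with the law of $v$ admissible under $\mathcal H_0$. This requires $\rho<1$ for $\mathcal F$, and $\rho<\rho_0(\sigma,t)$ for $\mathcal G$, where $\rho_0>0$.*

**Theorem 3** (Minimax channel estimation). *Assume (6) and $\mathcal H_1$. Then*

$$\sup_{\hat u}\ \inf_{u,\ \mathcal G(\sigma^2,\nu)}\mathbb E|\hat u^Hu|^2\ \longrightarrow\ \frac{\max(t-1,0)}{t+\rho}, \tag{10}$$

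*where the supremum is over all unit-vector estimators. For $t>1$, the leading eigenvector of $U_k$, with $k$ as in (7), attains this limit.*

*Remark 1.* The threshold $t=1$ and the limit (10) are those of Gaussian data with $N/\sigma^2$ samples. With $k=\lfloor\log^2M\rfloor$, the estimator uses no knowledge of $\rho$, $\sigma$ or $\nu$.

*Remark 2.* The condition $k^5\theta\le1/16$ is not optimized and requires a very large array. The sharp quantity in Theorem 1 is the base $\gamma$.

*Remark 3.* For the smallest $k$ in (7), the guarantees of Theorems 2(a) and 3 are achieved in randomized polynomial time, with an exponent depending on $t$. We prove this at the end of the section.

The proofs use three lemmas. Put $Y_n=x_nx_n^H-R$ and $\langle A,B\rangle=\operatorname{tr}A^HB$, and define

$$\mathcal S[A]=\mathbb E\,Y_1AY_1=\mathbb E\,(x^HAx)xx^H-RAR.$$

The map $\mathcal S$ preserves the positive semidefinite order. On the Hilbert space of matrices, it is a difference of two positive semidefinite operators of norm at most $\kappa$. Hence it is self-adjoint, with norm at most $\kappa$.

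**Lemma 1** (SG moments). *Let $\omega=\sigma^2+\nu$. Then $\mathcal G(\sigma^2,\nu)\subset\mathcal F(L,\kappa)$ with*

$$L=9\omega^2,\qquad\kappa=(\sigma^2\sqrt M+7\omega^2)(\sqrt M+\rho)=\sigma^2M(1+o(1)).$$

*Moreover, $\mathcal S^\ell[I]\preceq\kappa^\ell R$ for all $\ell\ge0$.*

*Proof.* Let $A\succeq0$ be nonzero. Put $Q=x^HAx$ and $B=A^{1/2}(\sigma^2I+\nu uu^H)A^{1/2}$. As in [18], write $e^{zQ}=\mathbb E_g\exp(2\sqrt z\,\Re\,g^HA^{1/2}x)$ and apply (2). For $z=1/(2\|B\|_F)$ this gives

$$\mathbb Ee^{zQ}\le\det(I-zB)^{-1}\le e^{z\operatorname{tr}B+1/4}.$$

Since $y_+^2\le4e^{y-2}$, we obtain

$$\mathbb E(Q-\operatorname{tr}B)_+^2\le4\|B\|_F^2\le4\omega^2\|A\|_F^2.$$

For rank-one $A$ this yields $L=9\omega^2$. For a unit vector $a$, Cauchy–Schwarz now gives

$$\mathbb E\,Q|a^Hx|^2\le(\operatorname{tr}B)\,a^HRa+6\omega^2\|A\|_F.$$

Also $\operatorname{tr}B\le(\sigma^2\sqrt M+\nu)\|A\|_F$ and $R\succeq I$. Therefore

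$$\mathbb E\,Qxx^H\preceq(\sigma^2\sqrt M+7\omega^2)\|A\|_F\,R. \tag{11}$$

Pairing (11) with $A$ and using $\|R\|_F\le\sqrt M+\rho$ proves (3) for $A\succeq0$. For Hermitian $A$, use $|x^HAx|\le x^H|A|x$. For general $A$, both sides of (3) split into Hermitian and anti-Hermitian contributions. Finally, (11) with $A=R$ gives $\mathcal S[R]\preceq\kappa R$. Iterate this and use $I\preceq R$. ∎

To *contract* two tensors means to multiply their entries and sum over all shared indices. By Cauchy–Schwarz, the Frobenius norm of the result is at most the product of the two Frobenius norms. By induction, the same holds for any collection of tensors in which each summed index belongs to exactly two different tensors. We call this the *product bound*.

**Lemma 2** (Tensor bounds). *Assume (3) and $4L\le M^{1/4}$. Let $P=Y_1\cdots Y_\ell$ with $\ell\ge1$. Let $\tilde P$ be either $P$ or its entrywise conjugate, and put $K_{pqp'q'}=\mathbb E\,P_{pq}\tilde P_{p'q'}$.*

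1. *$\|K\|_F\le L\kappa^\ell$.*
2. *Contracting any one index with a unit vector leaves Frobenius norm at most $M^{-1/4}L\kappa^\ell$.*
3. *If $\ell\ge2$, contracting the pair $(p,q')$ or the pair $(q,p')$ with a matrix $A$ leaves Frobenius norm at most $M^{-3/4}L\kappa^\ell\|A\|_F$.*

*Proof.* For independent samples $x,y$, the first condition in (3) and Minkowski's inequality give

$$\mathbb E|x^HAy|^4\le L\,\mathbb E\|Ay\|^4\le L^2\|A\|_F^4. \tag{12}$$

This also holds with either vector conjugated.

*Part 1.* The variable $\operatorname{tr}Y_1Y_2$ is obtained from $|x_1^Hx_2|^2$ by centering in each sample, which is an orthogonal projection in mean square. The Hilbert–Schmidt norm of $\mathcal S$ therefore satisfies

$$\|\mathcal S\|_{HS}^2=\mathbb E|\operatorname{tr}Y_1Y_2|^2\le L^2M^2.$$

Let $P_\circ$ be an independent copy of $P$. Since $\mathbb E\,PAP^H=\mathcal S^\ell[A]$,

$$\|K\|_F^2\le\mathbb E|\langle P_\circ,P\rangle|^2=\|\mathcal S^\ell\|_{HS}^2\le(LM\kappa^{\ell-1})^2\le(L\kappa^\ell)^2.$$

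*Part 2.* By conjugation, and because $P^H$ has the law of $P$, it suffices to contract $p$ with $\bar a$, where $\|a\|=1$. The squared norm of the result is $\mathbb E[(a^HPP_\circ^Ha)\langle\tilde P_\circ,\tilde P\rangle]$. By (3), $0\preceq\mathcal S[aa^H]\preceq LI$, so

$$\mathbb E|a^HPP_\circ^Ha|^2=\|\mathcal S^\ell[aa^H]\|_F^2\le L^2M\kappa^{2\ell-2}\le M^{-1}(L\kappa^\ell)^2.$$

Apply Cauchy–Schwarz and the estimate in Part 1.

*Part 3.* Write $P=Y_1QY_\ell$. Then $\mathbb E\|Q\|_F^2=\langle I,\mathcal S^{\ell-2}[I]\rangle\le M\kappa^{\ell-2}$. Expanding the covariances of $Y_1$ and $Y_\ell$ writes $K$ as a signed sum of four tensors

$$\mathbb E\left[(xx^HQyy^H)_{pq}\,\widetilde{(x'x'^HQy'y'^H)}_{p'q'}\right].$$

Here $x'$ is either $x$ or an independent copy, and likewise for $y'$. The objects $(x,x')$, $(y,y')$ and $Q$ are independent.

Contract one crossed pair of indices with $A$ and the other with a matrix $B$. Each term becomes a product of four forms of the type (12), with matrices $Q,Q,A,B$ up to conjugation or transposition. Hölder's inequality, conditionally on $Q$, bounds the total by

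$$4L^2M\kappa^{\ell-2}\|A\|_F\|B\|_F\le(4L/M)\,L\kappa^\ell\|A\|_F\|B\|_F.$$

Take the supremum over $\|B\|_F=1$. ∎

We next expand the statistic. Put $\Pi=uu^H$. Under $\mathcal H_1$, each factor in (4) equals $Y_n+\rho\Pi$, so

$$U_k=\sum_w\rho^{k-j}U_w. \tag{13}$$

The sum runs over words $w$ of length $k$ in the letters $Y,\Pi$, and $j$ is the number of letters $Y$. The matrix $U_w$ is the average of the word over all assignments of distinct samples to these letters. Under $\mathcal H_0$, only $w=Y^k$ occurs. A *chain* is a maximal run of letters $Y$, and $r$ denotes the number of chains. The words $Y^\alpha\Pi^{k-\alpha-\beta}Y^\beta$ with $\alpha+\beta<k$ are called *simple*.

For a permutation $\pi$ of $\{1,\dots,j\}$, let $f_\pi$ be the word filled with $Y_{\pi(1)},\dots,Y_{\pi(j)}$, and let $f=f_{\rm id}$. Terms that use different sets of samples are orthogonal. Hence, for unit vectors $a,b$,

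$$\mathbb E|a^HU_wb|^2=\frac1{(N)_j}\sum_\pi\mathbb E\left[a^Hfb\ \overline{a^Hf_\pi b}\right]. \tag{14}$$

Call $i$ and $i+1$ *linked* if $Y_i$ and $Y_{i+1}$ are adjacent factors in both $f$ and $f_\pi$. The links partition $\{1,\dots,j\}$ into maximal intervals, called *strands*. Their number $d$ is at least $r$.

**Lemma 3** (Gain per strand). *Assume (3), $4L\le M^{1/4}$ and $j\ge1$.*

*(a) The expectation indexed by $\pi$ in (14) has modulus at most $\kappa^j\theta^d$.*

*(b) Suppose also that $\mathcal S^\ell[I]\preceq\kappa^\ell R$ for all $\ell$, and that $w$ contains $\Pi$. Unless $w$ is simple and $\pi={\rm id}$,*

$$|\mathbb E\langle f_\pi,f\rangle|\le(1+\rho)^2\kappa^j\theta_1^d,\qquad\theta_1=LM^{-1/72}.$$

*Proof.* (a) Each strand occurs in $f_\pi$ as a consecutive block, in its original or reversed order. By independence, the expectation is a contraction of unit vectors and of one tensor $K$ per strand. A reversed strand has $\tilde P=P$, and an unreversed one has $\tilde P=\bar P$. The indices $p,p'$ sit at the first sample of the strand, and $q,q'$ at its last. No tensor is contracted with itself.

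In each chain of $f$, group the strands into consecutive pairs, leaving at most one strand at the end. Contract a leftover strand with the unit vector that ends its chain. By Lemma 2(2), this gains a factor $M^{-1/4}$ over the bound of Lemma 2(1).

Now consider a pair whose strands meet in $f$ at the samples $i$ and $i+1$. They share one index through $f$ and at most one through $f_\pi$.

- If they share only one index, Lemma 2(2) gains $M^{-1/4}$.
- If they share two, the second cannot join the samples $i$ and $i+1$, since these are not linked. One of the strands therefore has length at least two and is contracted along a crossed pair. Lemma 2(3) gains at least as much.

There are at least $d/2$ gains. The product bound gives $\kappa^jL^dM^{-d/8}$.

(b) Summing (a) over all entries gives the bound $M^2\kappa^j\theta^d$. We claim the second bound

$$|\mathbb E\langle f_\pi,f\rangle|\le(1+\rho)^2\kappa^jL^dM^{-1/4}. \tag{15}$$

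The geometric mean of the two, with weights $1/9$ and $8/9$, proves (b).

To prove (15), delete from $f$ and $f_\pi$ their longest common initial and final products of $Y$ factors. Let their lengths be $\alpha,\beta\ge0$, and call the remainders $F$ and $F_\pi$. The deleted parts are whole strands, and by hypothesis at least one strand remains. Integrating out the deleted samples gives

$$\mathbb E\langle f_\pi,f\rangle=\mathbb E\operatorname{tr}(F_\pi^HAFB),\qquad A=\mathcal S^\alpha[I],\quad B=\mathcal S^\beta[I],$$

where $\|A\|\le(1+\rho)\kappa^\alpha$ and $\|B\|\le(1+\rho)\kappa^\beta$.

The matrix $A$ joins the first factors of $F$ and $F_\pi$. Either both are $\Pi$, or they involve different samples. If these samples lie in one strand, say that $A$ *closes* it. They are then its opposite ends, so Lemma 2(3) and $\|A\|_F\le\sqrt M\|A\|$ bound the contraction by $M^{-1/4}L\kappa^\ell\|A\|$, where $\ell$ is the length of the strand. The same applies to $B$. No strand is closed by both, because $F$ contains $\Pi$.

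If neither matrix closes a strand, choose a strand adjacent to $\Pi$ in $F$ and contract it with that copy of $u$. This gains $M^{-1/4}$ by Lemma 2(2). In every case, a matrix that closes no strand can then be absorbed into a neighboring tensor at the cost of its operator norm. The product bound gives (15). ∎

*Proof of Theorem 1.* The assumption on $\theta$ implies $4L\le M^{1/4}$. A permutation with $d$ strands is determined by the cut points and by the order and orientations of the strands. There are at most $\binom{j-1}{d-1}d!\,2^d\le2(4k)^{d-1}$ such permutations. Hence

$$\sum_\pi\theta^d\le\sum_{d\ge r}2\theta(4k\theta)^{d-1}\le4\theta(4k\theta)^{r-1}=:\varepsilon_r^2. \tag{16}$$

At most $k^{2r}$ words have $r$ chains, so

$$\sum_{w:\,r\ge1}\varepsilon_r\le2k^2\sqrt\theta\sum_{r\ge1}\left(2k^{5/2}\sqrt\theta\right)^{r-1}\le4k^2\sqrt\theta. \tag{17}$$

By (14), Lemma 3(a) and $(N)_j\ge(N-k)^j$,

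$$\mathbb E|a^HU_wb|^2\le\varepsilon_r^2\gamma^j. \tag{18}$$

Under $\mathcal H_0$, summing (18) over the entries gives $\mathbb E\|U_k\|_F^2\le M^2\gamma^k$. Markov's inequality proves (8).

Under $\mathcal H_1$ we use $\lambda_1(U_k)\ge u^HU_ku$, as in the first-diagonal bound of [1]. The word $\Pi^k$ contributes $\rho^k$. By (13), (17), (18) and $\gamma\le\rho^2$, all other words together have root mean square at most $4k^2\sqrt\theta\,\rho^k$. Chebyshev's inequality proves (9). ∎

*Proof of Theorem 2.* (a) In both classes $\gamma\to\rho^2/t$, using Lemma 1 for $\mathcal G$. With the choices (7), Theorem 1 gives $P_{FA}\le M^{-1/2+o(1)}$ and $P_{MD}=O(M^{-1/8}\log^8M)$.

(b) Let $\tau$ have mean one and take two values $0\le\tau_0<1<\tau_1$. Put $\mu=\mathbb E\tau^2=\tau_0+\tau_1-\tau_0\tau_1$. Let $\zeta$ be uniform on the unit circle, with $\tau,\zeta,g$ independent. The laws

$$\mathcal H_0:\ x=\sqrt\tau\,g,\qquad\mathcal H_1:\ x=\sqrt\tau\,g+\tau\sqrt{\rho/\mu}\;\zeta u \tag{19}$$

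satisfy (1).

Draw $u$ uniformly from the unit sphere, and reveal each sample's value $\tau[n]$ to the detector. Put $b_n=\rho\tau[n]/\mu$ and $b=M^{-1}\sum_nb_n^2$. After rescaling, each nonzero sample is $g_n$ under $\mathcal H_0$ and $g_n+\sqrt{b_n}\zeta_nu$ under $\mathcal H_1$. Let $\Lambda$ be the likelihood ratio conditional on the $\tau[n]$, and let primes denote independent copies. If $b<1$,

$$\mathbb E_0\Lambda^2=\mathbb E\exp\Big(2\Re\Big[u^Hu'\sum_nb_n\bar\zeta_n\zeta_n'\Big]\Big)\le\mathbb E\,e^{Mb|u^Hu'|^2}\le\frac1{1-b}.$$

We used $\mathbb Ee^{2\Re(z\zeta)}\le e^{|z|^2}$ and $\mathbb E|u^Hu'|^{2m}\le m!/M^m$.

By the law of large numbers, $b\to t\sigma^2/\mu$. Suppose $\mu>t\sigma^2$. Then Cauchy–Schwarz bounds the detection probability, averaged over $u$, by $C\sqrt{P_{FA}}+o(1)$. It remains to place (19) in the class with $\mu>t\sigma^2$.

For $\mathcal G$, take $\tau_0=0$ and $\tau_1=\sigma^2$. Then $\mu=\sigma^2$, and conditioning on $\tau$ verifies (2).

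For $\mathcal F$, take $\tau_0=0$ and choose $\tau_1$ so that $\max(1,t\sigma^2)<\mu<\sigma^2$. By the observations after (3), both laws have bounded $L$ and $\kappa=\mu M+O(\sqrt M)$. This is at most $\sigma^2M$ for large $M$.

(c) Take $\tau_0=\rho<1$. Under $\mathcal H_1$, the sample in (19) has the law of $\sqrt\rho\,su+v$, where $s$ is standard complex Gaussian and independent of

$$v=(\tau I-\rho uu^H)^{1/2}g+\tau\sqrt{\rho/\mu}\;\zeta u.$$

This noise has covariance $I$.

For $\mathcal F$, keep $\mu$ as in (b) by taking $\tau_1=(\mu-\rho)/(1-\rho)$. The vector $v-\sqrt\tau g$ is a multiple of $u$ with bounded fourth moment, so $v$ is admissible.

For $\mathcal G$, take $\tau_1=\sigma^2/(1+\rho\sigma^2)$. The SG parameter of $v$ is at most $\tau_1+\rho\tau_1^2\le\sigma^2$. As $\rho\to0$, both $\tau_1$ and $\mu$ tend to $\sigma^2$. Thus $\tau_1>1$ and $\mu>t\sigma^2$ for small $\rho$. ∎

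*Proof of Theorem 3.* Steps 1–4 prove achievability for $t>1$. All estimates are uniform over the class.

*Step 1: only simple words matter.* In $\rho^{-k}U_k$, the word $Y^k$ has mean squared Frobenius norm at most $M^2(\gamma/\rho^2)^k\to0$. For large $M$, the estimates (16) and (17) hold with $\theta_1$ in place of $\theta$. By Lemmas 1 and 3(b), the other non-simple words together have root mean squared Frobenius norm at most $4(1+\rho)k^2\sqrt{\theta_1}\to0$.

For a simple word, put $V_{\alpha\beta}=\rho^{-\alpha-\beta}U_w$, and define

$$e_\alpha=\frac{u^H\mathcal S^\alpha[I]u}{(N\rho^2)^\alpha}\le(1+\rho)(\gamma/\rho^2)^\alpha.$$

The identity permutation contributes $e_\alpha e_\beta N^{\alpha+\beta}/(N)_{\alpha+\beta}$ to $\mathbb E\|V_{\alpha\beta}\|_F^2$. The other permutations contribute $O(\theta_1(\gamma/\rho^2)^{\alpha+\beta})$. Therefore

$$\mathbb E\|V_{\alpha\beta}\|_F^2\le C(\gamma/\rho^2)^{\alpha+\beta},\qquad\mathbb E\|V_{\alpha\beta}\|_F^2=e_\alpha e_\beta+o(1), \tag{20}$$

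the second statement being for fixed $\alpha,\beta$.

Let $\phi_\alpha=V_{\alpha0}u$. This is $\rho^{-\alpha}$ times the average of $Y_{n_1}\cdots Y_{n_\alpha}u$ over distinct indices. We have $\phi_0=u$ and $\mathbb E\|\phi_\alpha\|^2=e_\alpha+o(1)$. Also $\mathbb E\,\phi_\alpha^H\phi_\beta=0$ for $\alpha\ne\beta$.

*Step 2: $\operatorname{Var}\|\phi_\alpha\|^2\to0$ for fixed $\alpha\ge1$.* Write $\phi_\alpha=\xi+\eta$, where $\eta$ collects the terms containing $x_N$. The Efron–Stein inequality gives

$$\operatorname{Var}\|\phi_\alpha\|^2\le N\,\mathbb E\left(\|\phi_\alpha\|^2-\|\xi\|^2\right)^2\le N\left(8\,\mathbb E|\xi^H\eta|^2+2\,\mathbb E\|\eta\|^4\right).$$

To average over at most $\alpha$ distinct indices below $N$, we may first choose disjoint blocks of size $\lfloor(N-1)/\alpha\rfloor$ at random and then pick one index from each block. Thus $\xi$ is a bounded multiple of an average of products of block means of the $Y_n$, applied to $u$. Likewise, $\eta$ is $\alpha\rho^{-\alpha}/N$ times an average of vectors $AY_NBu$, where $A,B$ are products of block means and are independent of $x_N$.

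For SG vectors, a mean of $n$ of the matrices $Y_i$ has norm at most $C\max(z,z^2)$, where $z=(\sqrt M+y)/\sqrt n$, with probability at least $1-2e^{-y^2}$ [2, Remark 5.40, applied in $\mathbb R^{2M}$]. Since $M/N$ is bounded, every fixed moment of $\|\xi\|$, $\|A\|$ and $\|B\|$ is bounded.

For unit vectors $a,b$, the SG assumption gives $\mathbb E|a^HY_Nb|^4\le C$, and hence $\mathbb E\|Y_Nb\|^4\le CM^2$. Conditioning on the other samples and using convexity, we find $\mathbb E|\xi^H\eta|^2=O(N^{-2})$ and $\mathbb E\|\eta\|^4=O(M^2N^{-4})$. The variance is therefore $O(1/N)$.

*Step 3: factorization.* For fixed $\alpha,\beta$, separate disjoint from overlapping index tuples:

$$\phi_\alpha\phi_\beta^H=\frac{(N)_{\alpha+\beta}}{(N)_\alpha(N)_\beta}V_{\alpha\beta}+D.$$

Each term of $D$ involves fewer than $\alpha+\beta$ samples. Each term of $V_{\alpha\beta}$ is centered in each of $\alpha+\beta$ samples. The two parts are therefore orthogonal in mean square. By Step 2 and (20),

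$$\mathbb E\|D\|_F^2=\mathbb E\left[\|\phi_\alpha\|^2\|\phi_\beta\|^2\right]-(1+o(1))\,\mathbb E\|V_{\alpha\beta}\|_F^2\to0.$$

*Step 4: the leading eigenvector.* Fix $J$ and put $\psi=u+(I-\Pi)\sum_{\alpha=1}^J\phi_\alpha$. By (18), $\mathbb E|u^H\phi_\alpha|^2\to0$ for $\alpha\ge1$. Let $\Delta=\|\rho^{-k}U_k-\psi\psi^H\|_F$. Step 3 handles $\alpha,\beta\le J$, and the first bound in (20) handles the remaining simple words. This gives

$$\limsup\mathbb E\Delta\le Ct^{-J/2}.$$

A leading eigenvector $\hat u$ satisfies $|\hat u^H\psi|^2\ge\|\psi\|^2-2\Delta$. Since $\|\psi\|\ge1$, the sine of its angle with $\psi$ is at most $\sqrt{2\Delta}$. As $u^H\psi=1$, it follows that

$$|\hat u^Hu|^2\ge\|\psi\|^{-2}-\sqrt{2\Delta}.$$

Moreover,

$$\mathbb E\|\psi\|^2\le1+\sum_{\alpha=1}^Je_\alpha+o(1)\le1+\frac{1+\rho}{t-1}+o(1)=\frac{t+\rho}{t-1}+o(1).$$

Jensen's inequality, followed by $J\to\infty$, proves achievability.

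*Step 5: converse, for every $t>0$.* Let $x=\sqrt\tau R^{1/2}g$, where $\tau=\sigma^2$ with probability $\sigma^{-2}$ and $\tau=0$ otherwise. This law satisfies (2).

Under a uniform prior, the posterior density of $u$ is proportional to $\exp(z\,u^H\hat Ru)$, where $\hat R$ is the SCM and $z>0$. By phase invariance, the posterior mean of $uu^H$ is diagonal in an eigenbasis of $\hat R$. Exchanging two coordinates shows that its diagonal entries are ordered like the eigenvalues. The leading eigenvector of $\hat R$ is therefore Bayes optimal.

The nonzero samples are Gaussian, and their number $N'$ satisfies $M/N'\to c'=\rho^2/t$. For Gaussian samples with aspect ratio $c'$ and spike $\rho$, the squared overlap of the leading eigenvector with $u$ tends to $\max(1-c'/\rho^2,0)/(1+c'/\rho)$ [5, 7]. This equals (10). ∎

*Proof of Remark 3.* We use color coding [17], as in [15, 16]. Give each sample one of $k$ colors, independently and uniformly. In (4), give weight $k^k/k!\le e^k$ to tuples with distinct colors, and weight zero to the others. The resulting matrix $\tilde U$ has mean $U_k$ over colorings.

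Let $S_i$ be the sum of $x_nx_n^H-I$ over color $i$. Then $\tilde U$ is a known multiple of $W(\{1,\dots,k\})$, where

$$W(\emptyset)=I,\qquad W(T)=\sum_{i\in T}W(T\setminus\{i\})S_i.$$

This recursion costs $O(NM^2+k2^kM^3)$ operations.

Lemma 3(a) bounds each term in absolute value, so it also applies with bounded weights. Summing over the $2^k$ words gives $\mathbb E\|\tilde U\|_F^2\le M^2(2e\rho)^{2k}$ under either hypothesis. Averaging $\lceil M^3(2e\rho/\delta)^{2k}\rceil$ colorings therefore approximates $U_k$ with mean squared Frobenius error at most $\delta^{2k}/M$. This error affects neither conclusion, and the cost is polynomial when $k=O(\log M)$. ∎

## 4. COMPARISON WITH THE LARGEST EIGENVALUE DETECTOR

Two examples show that the SCM does not attain the threshold. In both, the signal is Gaussian and independent of the noise. Let $c=\lim M/N$.

**Proposition 1.** *Assume (6). If some sequence of thresholds makes both worst-case error probabilities of the $\hat\lambda_1$ detector vanish over $\mathcal G(\sigma^2,\nu)$, then*

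$$t\ge\left(1+\sqrt{1-\sigma^{-2}}\right)^2.$$

*Proof.* For the noise $\sqrt\tau g$ with $\tau\in\{0,\sigma^2\}$, the Gaussian edge limit applied to the nonzero samples gives $\hat\lambda_1\to(1+\sigma\sqrt c)^2$, as in [3]. For Gaussian signal and noise, $\hat\lambda_1$ tends to $(1+\rho)(1+c/\rho)$ if $\rho>\sqrt c$, and to $(1+\sqrt c)^2$ otherwise [4, 7].

Separating these two laws requires $\rho>\sqrt c$ and $\rho+c/\rho\ge2\sigma\sqrt c$. Hence $\rho/\sqrt c\ge\sigma+\sqrt{\sigma^2-1}$. Now use $t=\rho^2/(\sigma^2c)$. ∎

This lower bound on the loss in samples is $2.91$ at $\sigma^2=2$, and tends to $4$ as $\sigma\to\infty$.

The difficulty also appears for a single noise law. Let the first antenna have independent standard Gaussian noise, let the other antennas have the noise $\sqrt\tau g$ above, and let $u$ be the first coordinate vector. Put $a=\sigma\sqrt c=\rho/\sqrt t$. The normalized $N\times N$ Gram matrix of the other antennas has limiting edge $(1+a)^2$, and its limiting Stieltjes transform there is

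$$G=\frac{1-\sigma^{-2}}{(1+a)^2}+\frac{\sigma^{-2}}{1+a}.$$

The first antenna adds a rank-one matrix of limiting size $1+\rho$ in an independent uniform direction. This creates an outlier only if $(1+\rho)G>1$ [6, Theorem 2.1], which forces $\rho>(2-\sigma^{-2})a$. Thus, for $1<t<(2-\sigma^{-2})^2$, the statistic $\hat\lambda_1$ has the same limit under both hypotheses, while both errors of the detector (5) vanish.

## 5. CONCLUSION

For large arrays at fixed SNR, not knowing the distribution of $\sigma^2$-SG data costs exactly a factor $\sigma^2$ in samples in the worst case. This holds both for detecting a rank-one covariance spike and for estimating its direction. An unbiased estimate of a power of $R-I$ attains both limits, whereas the largest eigenvalue detector misses the detection threshold. For detection, fourth moments suffice.

The results do not determine the exact limits in the SG class at a general SNR when signal and noise must be independent. They also leave open the optimal operating characteristic below the threshold, and finite-sample constants suitable for small arrays.
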